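\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\imath}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\xv}{\mathcal{X}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The $\ell^{3/2}$ threshold for decoupling the spectrum of
clustered Vandermonde matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Vandermonde matrix with $N+1$ rows whose nodes on the unit
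circle form clusters of at most $\ell$ points, at mutual distance at least
$\theta$. We compare its singular values with those of the clusters taken
separately. When $N\theta$ exceeds a large absolute multiple of $\ell$, we
show that the worst-case logarithmic discrepancy has the exact order
$\ell/(N\theta)+\ell^3/(N\theta)^2$. The upper bound covers every singular
value, any number of clusters and any geometry inside them. The order is
attained by two narrow equispaced clusters. Thus the separation needed to
decouple the spectrum up to a constant factor is
$N\theta\asymp\ell^{3/2}$, although at this separation the column spaces of
different clusters may meet at a vanishingly small angle. The upper bound
extends to the generalized prolate matrix.
\end{abstract}

\maketitle

\section{Introduction}

Let $\xv=\{x_1,\dots,x_s\}$ be distinct points of $\TT=\RR/2\pi\ZZ$, and let
\[
\VV_N(\xv):=\bigl[e^{\ii t x_j}\bigr]_{0\le t\le N}^{1\le j\le s}
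\]
be the associated Vandermonde matrix. Its singular values
$\sigma_1\ge\dots\ge\sigma_s$ determine how much of a measure supported on
$\xv$ can be recovered from $N+1$ noisy Fourier coefficients. In the study
of super-resolution one commonly assumes that $\xv$ consists of clusters of
at most $\ell$ nodes. Nodes in one cluster may be far closer than the
Rayleigh length $2\pi/N$, while different clusters are at least $\theta$
apart.

One would like to analyze such a matrix one cluster at a time. Pool the
singular values of the submatrices belonging to the clusters, and order
them as $\tilde\sigma_1\ge\dots\ge\tilde\sigma_s$. Batenkov and Goldman
\cite{BG} derive their single-exponential bounds for several clusters from
the inequality
\begin{equation}\label{eq:half}
\sigma_i\ge\tfrac12\tilde\sigma_i,\qquad i=1,\dots,s,
\end{equation}
taken from \cite{BDGY}. There it requires $N\theta\ge c(\ell)s$ and cluster
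diameters at most $c'(\ell)/(Ns)$. In \cite[Section 5]{BG} they ask whether
their bounds hold under conditions free of $s$, with no essential further
restriction on the nodes, so that the clusters of a very long spike train
could be handled independently. Lower bounds for $\sigma_{\min}$ under
conditions free of $s$ have since been found \cite{Li,CLZ}. They allow a
loss exponential in $\ell$, and do not give \eqref{eq:half}.

In this paper we determine, up to absolute constants, how far
\eqref{eq:half} can be extended. We prove that
\begin{equation}\label{eq:intro}
\max_i\Bigl|\log\frac{\sigma_i}{\tilde\sigma_i}\Bigr|
\le C_2\Bigl(\frac{\ell}{N\theta}+\frac{\ell^3}{(N\theta)^2}\Bigr)
\qquad\text{whenever } N\theta\ge C_1\ell
\end{equation}
(Theorem \ref{thm:main}), and that both terms are necessary (Theorem
\ref{thm:sharp}). Nothing is assumed about $s$, the diameters of the
clusters, or the spacing inside them. In particular, \eqref{eq:half} holds
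once $N\theta\ge C_3\ell^{3/2}$, and the exponent $3/2$ cannot be lowered
even for two clusters.

The proof of \eqref{eq:half} in \cite{BDGY} shows that the column spaces of
different clusters are nearly orthogonal. That route cannot reach the
threshold, because near orthogonality fails at $N\theta\asymp\ell^{a}$ for
every $3/2\le a<2$ (Proposition \ref{prop:angle}). We use two other facts.
First, the clusters do decouple if one gives up a fraction
$\varepsilon\asymp1/(N\theta)+\ell^2/(N\theta)^2$ of the rows (Theorem
\ref{thm:window}). Second, changing the number of rows by a fraction
$\varepsilon$ changes each singular value of a cluster by a factor of only
$e^{O(\ell\varepsilon)}$ (Theorem \ref{thm:growth}). The norm of an
individual exponential sum is much more sensitive, and can change by
$e^{c\ell\sqrt{\varepsilon}}$.

We also transfer \eqref{eq:intro} to the generalized prolate matrix. In
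Section \ref{sec:entire} we remove $s$ from the hypotheses of the bounds of
\cite{BG} for the entire spectrum.

\section{Main results}

We write $d(x,y)=\min_{k\in\ZZ}|x-y-2\pi k|$. Singular values of $\VV$ are
the square roots of the eigenvalues of $\VV^*\VV$, in non-increasing order.
The constants $C_1,C_2,\dots$ are positive and absolute.

We begin with one cluster.

\begin{theorem}\label{thm:growth}
Let $\cl\subset\TT$ be any set of at most $\ell$ nodes. For $N>\ell$ and
every $i$,
\[
\sigma_i(\VV_N(\cl))\le\frac{N+\ell}{N-\ell}\,\sigma_i(\VV_{N-1}(\cl)).
\]
Consequently
$\sigma_i(\VV_{N'}(\cl))\le(N'/N)^{3\ell}\,\sigma_i(\VV_N(\cl))$ for
$N'\ge N\ge2\ell$.
\end{theorem}

This is an analogue for singular values of Tur\'an's inequality, the main
tool of \cite{BG}. Unlike Tur\'an's factor $(4eN'/N)^{\ell-1}$, the factor
here tends to $1$ as $N'/N\to1$.

\begin{definition}[Multi-cluster configuration]
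Let $0<\theta\le\pi$. A \emph{$(\theta,\ell)$-configuration} is a set
$\xv\subset\TT$ of $s$ nodes with a partition into clusters
$\cl^{(1)},\dots,\cl^{(M)}$ of at most $\ell$ nodes each, such that
$d(x,y)\ge\theta$ whenever $x$ and $y$ lie in different clusters. We denote
by $\sigma_i$ the singular values of $\VV_N(\xv)$, and by $\tilde\sigma_i$
those of the block diagonal matrix $\bigoplus_j\VV_N(\cl^{(j)})$.
\end{definition}

\begin{theorem}\label{thm:main}
There are $C_1,C_2$ such that for every $(\theta,\ell)$-configuration and
every $N$ with $R:=N\theta\ge C_1\ell$,
\begin{equation}\label{eq:main}
\Bigl|\log\frac{\sigma_i}{\tilde\sigma_i}\Bigr|
\le C_2\Bigl(\frac{\ell}{R}+\frac{\ell^3}{R^2}\Bigr),\qquad i=1,\dots,s.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $\ell\ge1$ and $R\ge6\ell$ there are $N$ and $\theta$ with
$N\theta=R$ and the following property. For all sufficiently small
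$\Delta>0$, some $(\theta,\ell)$-configuration made of two equispaced
clusters with spacing $\Delta$ satisfies
\[
\log\frac{\tilde\sigma_{\min}}{\sigma_{\min}}
\ge\frac16\Bigl(\frac{\ell}{R}+\frac{\ell^3}{R^2}\Bigr).
\]
\end{theorem}

These two theorems immediately give the threshold.

\begin{corollary}\label{cor:threshold}
There is $C_3$ such that
$\frac12\tilde\sigma_i\le\sigma_i\le2\tilde\sigma_i$ for all $i$ and all
$(\theta,\ell)$-configurations with $N\theta\ge C_3\ell^{3/2}$. The ratios
$\sigma_i/\tilde\sigma_i$ tend to $1$ uniformly as
$N\theta/\ell^{3/2}\to\infty$. For each $\ell\ge324$, inequality
\eqref{eq:half} fails for a two-cluster configuration with
$N\theta=\frac13\ell^{3/2}$.
\end{corollary}

The same proof controls the contribution of each cluster to a given signal,
away from the ends of the band.

\begin{theorem}\label{thm:window}
Under the hypotheses of Theorem \ref{thm:main} there is a positive integer
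\[
D_0\le\min\Bigl\{\frac N4,\
C_4\Bigl(\frac1\theta+\frac{\ell^2}{N\theta^2}\Bigr)\Bigr\}
\]
such that all sums $P_j(t)=\sum_{x\in\cl^{(j)}}c_xe^{\ii tx}$ satisfy
\[
\frac12\sum_{j}\sum_{t=D_0}^{N-D_0}|P_j(t)|^2
\le\sum_{t=0}^N\Bigl|\sum_jP_j(t)\Bigr|^2
\le2\sum_j\sum_{t=-D_0}^{N+D_0}|P_j(t)|^2 .
\]
\end{theorem}

For a finite set $\xv\subset\RR$, the generalized prolate matrix is
$\GG(\xv)=\bigl[\frac12\int_{-1}^1e^{\ii\omega(x-y)}d\omega\bigr]_{x,y\in\xv}$.

\begin{theorem}\label{thm:prolate}
Let a finite set $\xv\subset\RR$ be partitioned into clusters $\cl^{(j)}$
of at most $\ell$ points, at mutual distance at least $\theta\ge C_1\ell$.
Let $\lambda_i$ and $\tilde\lambda_i$ be the ordered eigenvalues of
$\GG(\xv)$ and $\bigoplus_j\GG(\cl^{(j)})$. Then
$|\log(\lambda_i/\tilde\lambda_i)|\le C_2(\ell/\theta+\ell^3/\theta^2)$ for
every $i$.
\end{theorem}

\section{Prior art}

For $\ell=1$, estimate \eqref{eq:main} is the known bound for separated
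nodes, proved with the Beurling--Selberg functions \cite{Va} by Moitra
\cite{Mo} and refined in \cite{AB}. We too use band-limited minorants and
majorants of an interval.

The closest result for clusters is due to Batenkov, Diederichs, Goldman and
Yomdin \cite[Theorem 2.2]{BDGY}. For clusters of diameter at most $h$, with
$N\theta$ large and $Nh$ small, it gives
\[
\bigl|\sigma_i^2/\tilde\sigma_i^2-1\bigr|\le\frac{c}{N\theta}+c'Nh .
\]
The constants grow linearly with $s$, and their dependence on $\ell$ is not
tracked. Diab and Batenkov \cite{DB} extend this approach to several
variables. Theorem \ref{thm:main} removes $h$ and $s$ from the univariate
estimate and gives the right dependence on $\ell$.

A second line of work proves bounds of the form
$\sigma_{\min}\gtrsim\sqrt N(cN\Delta)^{\ell-1}$, where $\Delta$ is the
minimal distance between nodes \cite{LL,KN,BG}. Li \cite{Li} needs gaps of
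about $3\ell$ Rayleigh lengths and loses a factor $\sqrt s$. Chen, Lin and
Zhang \cite{CLZ} have no such loss, and need a gap of
$|\cl^{(j)}|+|\cl^{(j+1)}|+2$ Rayleigh lengths between neighbors. In both
statements the gaps must also exceed the cluster diameters. These results
bound the smallest singular value in terms of $\Delta$. They do not compare
it, up to a constant, with the value for the clusters at hand.

Near orthogonality of frequency clusters also appears in algorithms for
Fourier-sparse signals, at separations that grow quadratically with the
cluster size; see \cite{CCSW}. The filters used in that literature are
products of powers of the sinc function \cite{CKPS,Zh}, a construction that
goes back to Ingham \cite{In}. Our kernel is of this kind. R.~Zhang
\cite{Zh} proved that an $\ell$-term sum grows at most like
$e^{O(\ell\sqrt\varepsilon)}$, up to polynomial factors, at relative
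distance $\varepsilon$ from an interval on which its $L^2$ norm is known.
Proposition \ref{prop:turan} is a version for discrete norms, proved by the
classical device of exponential weights (compare \cite{Er}) and Blaschke
products.

The effective dimension and the ridge leverage scores used for Theorem
\ref{thm:growth} are standard in regression \cite{AM} and have been applied
to Fourier sampling in \cite{AKM}. We do not know of an earlier use of them
to compare individual singular values at different bandwidths.

\section{An explicit example}\label{sec:example}

Put $\cl_\Delta=\{0,\Delta,\dots,(\ell-1)\Delta\}$ and, for $M\ge2$,
\[
\xv_\Delta=\bigcup_{j=0}^{M-1}\Bigl(\frac{2\pi j}{M}+\cl_\Delta\Bigr).
\]
For any $\theta<2\pi/M$ this is a $(\theta,\ell)$-configuration once
$\Delta$ is small.

\begin{proposition}\label{prop:example}
If $L:=\lfloor(N+1)/M\rfloor\ge\ell$, then for $\xv_\Delta$
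\begin{equation}\label{eq:example}
\lim_{\Delta\to0}\frac{\sigma_{\min}^2}{\tilde\sigma_{\min}^2}
=\prod_{|k|<\ell}\frac{M(L+k)}{N+1+k}.
\end{equation}
\end{proposition}

For instance, fix $M$, take $N+1=ML$, and let $\ell\to\infty$ with
$L/\ell^{3/2}\to\beta>0$. The limiting ratio
$\sigma_{\min}/\tilde\sigma_{\min}$ then tends to
$\exp\bigl(-(1-M^{-2})/(6\beta^2)\bigr)$. So the transition occurs at
$N\theta\asymp\ell^{3/2}$ for every $M$. If $L<\ell$, the matrix has more
columns than rows and $\sigma_{\min}=0$. Some condition of the form
$N\theta\ge C_1\ell$ is therefore needed in Theorem \ref{thm:main}.

The angles between the clusters behave quite differently.

\begin{proposition}\label{prop:angle}
Let $M=2$, let $N>2\ell$ be odd, and let $\alpha_\Delta$ be the smallest
principal angle between the column spaces of the two clusters of
$\xv_\Delta$. Then
\[
\limsup_{\Delta\to0}\,\sin\alpha_\Delta\le4\sqrt N\,e^{-2(\ell-1)/\sqrt N}.
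\]
\end{proposition}

Take $N\approx\ell^{7/4}$ with $\ell$ large and $\Delta$ sufficiently
small. The angle is then below $e^{-\ell^{1/8}}$, yet Theorem
\ref{thm:main} gives $\sigma_i=(1+O(\ell^{-1/2}))\tilde\sigma_i$ for all
$i$. The small angle reflects the known fact that about $\ell^2$ equispaced
samples are needed to control a polynomial of degree $\ell$ \cite{CR}.

\section{Discussion}

Three properties of a clustered matrix thus occur at different separations.
Single-exponential lower bounds hold from $N\theta\asymp\ell$ on. Agreement
of the spectrum with that of the separate clusters needs
$N\theta\asymp\ell^{3/2}$ in the worst case. Near orthogonality needs at
least $\ell^{2-o(1)}$.

Our constants $C_1,C_2$ are effective but very large, and the best constant
in front of $\ell^3/R^2$ remains unknown. Our examples show that this term
is needed for the lower bound on $\sigma_i$. We do not know whether it is
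needed for the upper bound. Finally, all results here concern known nodes.
We make no claim about the nonlinear problem of locating them.

\section{Proofs}

\subsection{Preliminaries on exponential sums}

An \emph{interval} is a finite set of consecutive integers. For $J=[a,b]$
and $y\in\ZZ$ put $J^y=[a-y,b+y]$, which may be empty if $y<0$. We write
$\preceq$ for the positive semidefinite order, and $\lambda_i(\cdot)$ for
eigenvalues in non-increasing order.

For a node set $\cl$ and a summable $w:\ZZ\to\RR$, let
\[
v_t=(e^{-\ii tx})_{x\in\cl},\qquad
\HH[w]=\sum_{t\in\ZZ}w(t)v_tv_t^*,\qquad \HH_J=\HH[\one_J].
\]
If $P(t)=\sum_{x\in\cl}c_xe^{\ii tx}$, then
$c^*\HH[w]c=\sum_tw(t)|P(t)|^2$. Hence $\HH[w]$ is monotone in $w$, and
$\HH_{[0,N]}=\VV_N(\cl)^*\VV_N(\cl)$. Translating $J$ conjugates $\HH_J$ by
a diagonal unitary matrix, so for intervals the spectrum of $\HH_J$ depends
only on $|J|$. It is positive when $|J|\ge|\cl|$.

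In this subsection and the next, $\cl$ has $m\le\ell$ nodes.

\begin{proposition}[Discrete Tur\'an-type inequality]\label{prop:turan}
Let $J$ be an interval with $n\ge\ell$ points, and let $y\ge\ell^2/n$ be an
integer. Then
\[
\HH_{J^y}\preceq\Gamma\,\HH_J,\qquad
\Gamma=\Gamma(y,n):=7e^{48\ell\sqrt{y/n}}.
\]
\end{proposition}

\begin{proof}
Take $J=[0,n-1]$ and let $P$ be as above, with $\sum_{t\in J}|P(t)|^2=1$.

\emph{Step 1: a weighted norm on the half-line.} Let $z_1,\dots,z_m$ be
unimodular, possibly repeated. At each of these points Newton's
interpolation formula gives
\[
z^k=\sum_{j=0}^{\min(k,m-1)}h_{k-j}(z_1,\dots,z_{j+1})\prod_{i=1}^j(z-z_i),
\]
where the complete symmetric polynomial $h_{k-j}$ has $\binom kj$
monomials. The right side is a polynomial in $z$ of degree less than
$\ell$, and the moduli of its coefficients sum to at most
$\sum_j\binom kj2^j=3^k$. Apply this to the numbers $e^{\ii px}$,
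$x\in\cl$, with $p=\lfloor n/\ell\rfloor$. We get
\[
|P(r+pk)|^2\le9^k\sum_{u=0}^{\ell-1}|P(r+pu)|^2,\qquad 0\le r<p,\quad k\ge0 .
\]
The points $r+pu$ are distinct elements of $J$. With
$\rho=4^{-1/p}=e^{-\kappa}$ it follows that
\begin{equation}\label{eq:halfline}
\sum_{t\ge0}\rho^{2t}|P(t)|^2\le\sum_{k\ge0}(9/16)^k<3 .
\end{equation}
Since $p\ge n/(2\ell)$, we have $\kappa\le3\ell/n$.

\emph{Step 2: extension to the left.} Norms in this step are those of the
Hardy space $H^2$ of the unit disk. Put $a_x=\rho e^{\ii x}$ and
\[
U(z)=\sum_{k\ge0}\rho^{k-y}P(k-y)z^k=U_0(z)+z^yU_1(z),\qquad
\Theta(z)=\prod_{x\in\cl}\frac{z-\bar a_x}{1-a_xz},
\]
where $\deg U_0<y$. The function $U$ is a polynomial of degree less than
$m$ divided by $\prod_x(1-a_xz)$. So $U/\Theta$ is analytic for $|z|>\rho$
and vanishes at infinity. As $|\Theta|=1$ on the unit circle, $U$ is
orthogonal to $\Theta H^2$.

Let $Q$ be the Taylor polynomial of $U_0/\Theta$ at $0$ of degree less than
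$y$. Then $\Theta Q=U_0+z^yF$ with $\|F\|\le\|\Theta Q\|=\|Q\|$. From
$0=\langle U,\Theta Q\rangle=\|U_0\|^2+\langle U_1,F\rangle$ we obtain
\begin{equation}\label{eq:U}
\|U_0\|^2\le\|U_1\|\,\|Q\|.
\end{equation}
On the circle of radius $\rho_1=e^{-\kappa-u}$, where $u>0$, concavity of
$1-e^{-u}$ gives
\[
\frac1{|\Theta|}\le\Bigl(\frac{1-\rho\rho_1}{\rho-\rho_1}\Bigr)^{\ell}
=\Bigl(e^{\kappa}\,\frac{1-e^{-u-2\kappa}}{1-e^{-u}}\Bigr)^{\ell}
\le e^{\ell\kappa}\Bigl(1+\frac{2\kappa}{u}\Bigr)^{\ell}
\le e^{\ell\kappa+2\ell\kappa/u}.
\]
Parseval's identity on this circle yields
$\|Q\|\le e^{(\kappa+u)y+\ell\kappa+2\ell\kappa/u}\|U_0\|$. Choose
$u=\sqrt{2\ell\kappa/y}$. If $\ell^2/n\le y\le n$, the exponent is at most
\[
3\ell y/n+3\ell^2/n+2\sqrt6\,\ell\sqrt{y/n}\le11\ell\sqrt{y/n}.
\]
By \eqref{eq:halfline} and \eqref{eq:U},
$\sum_{t=-y}^{-1}|P(t)|^2\le\|U_0\|^2\le3e^{22\ell\sqrt{y/n}}$. Reflection
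gives the same bound to the right of $J$. Hence
\begin{equation}\label{eq:short}
\HH_{J^y}\preceq7e^{22\ell\sqrt{y/n}}\,\HH_J,\qquad \ell^2/n\le y\le n.
\end{equation}

\emph{Step 3: the case $y>n$.} By \eqref{eq:short}, tripling an interval of
at least $\ell$ points about its center costs a factor at most
$7e^{22\ell}\le e^{24\ell}$. To cover $J^y$ it suffices to triple
$\lceil\log_3(1+2y/n)\rceil\le2+\log_3(y/n)\le2\sqrt{y/n}$ times.
\end{proof}

\subsection{Effective dimension and the proof of Theorem \ref{thm:growth}}

For $\gamma>0$ and an $m\times m$ matrix $\BB\succeq0$, the \emph{effective
dimension} is
\[
\nu_\gamma(\BB)=\tr\BB(\BB+\gamma)^{-1}=m-\gamma\tr(\BB+\gamma)^{-1}\le\ell .
\]
We write $\nu_\gamma(n)$ for $\nu_\gamma(\HH_J)$ when $J$ is an interval
with $n$ points.

\begin{proposition}\label{prop:dim}
The ratio $\nu_\gamma(n)/n$ is non-increasing in $n\ge1$. Consequently
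\begin{equation}\label{eq:dim}
|\nu_\gamma(n')-\nu_\gamma(n)|\le\ell\,\frac{|n'-n|}{n},
\qquad n\ge1,\quad n'\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $g_n(t)=v_t^*(\HH_{[0,n-1]}+\gamma)^{-1}v_t$, so that
$\nu_\gamma(n)=\sum_{t=0}^{n-1}g_n(t)$. The matrix $\HH_{[0,n]}$ dominates
both $\HH_{[0,n-1]}$ and $\HH_{[1,n]}$. Thus $g_{n+1}(t)\le g_n(t)$ and, by
translation, $g_{n+1}(t)\le g_n(t-1)$. Averaging the two bounds gives
\[
\nu_\gamma(n+1)\le\sum_{t=0}^n
\Bigl(\frac{n-t}{n}\,g_n(t)+\frac tn\,g_n(t-1)\Bigr)
=\frac{n+1}{n}\,\nu_\gamma(n).
\]
As $\nu_\gamma$ is non-decreasing, $\nu_\gamma(n')$ lies between
$\nu_\gamma(n)$ and $(n'/n)\nu_\gamma(n)$. This gives \eqref{eq:dim}.
\end{proof}

A bound that is uniform in $\gamma$ controls each eigenvalue separately.

\begin{proposition}\label{prop:each}
Let $0\prec\BB\preceq\BB'$, and suppose that
$\nu_\gamma(\BB')-\nu_\gamma(\BB)\le\eta<1$ for all $\gamma>0$. Then for
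every $i$
\[
\sqrt{\lambda_i(\BB')/\lambda_i(\BB)}\le\frac{1+\eta}{1-\eta}.
\]
The right side is at most $e^{3\eta}$ if $\eta\le\frac12$.
\end{proposition}

\begin{proof}
Write $b_k=\lambda_k(\BB)\le b_k'=\lambda_k(\BB')$. The difference of the
effective dimensions is the sum of the non-negative terms
$b_k'/(b_k'+\gamma)-b_k/(b_k+\gamma)$. For $\gamma=\sqrt{b_ib_i'}$, the
$i$-th term equals $(\sqrt{b_i'}-\sqrt{b_i})/(\sqrt{b_i'}+\sqrt{b_i})$.
This quotient is therefore at most $\eta$, which is the first claim. The
second follows from the convexity of $\log\frac{1+\eta}{1-\eta}$ on
$[0,\frac12]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Apply Proposition \ref{prop:each} to $\HH_{[0,N-1]}\preceq\HH_{[0,N]}$. By
\eqref{eq:dim} we may take $\eta=\ell/N$. For the second claim, use
$\prod_{n=N+1}^{N'}e^{3\ell/n}\le(N'/N)^{3\ell}$.
\end{proof}

We shall also need to perturb $\HH_J$ by a weight concentrated near the
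ends of $J$. Put $\mathbf S=\HH_J+\gamma$ and define the linear functional
\[
T_{J,\gamma}(\WW)=\gamma\tr(\mathbf S^{-1}\WW\mathbf S^{-1}).
\]
Suppose $0\preceq\WW\preceq\alpha\HH_J$, and let
$\mathbf Z=\mathbf S^{-1/2}\WW\mathbf S^{-1/2}$. The eigenvalues of
$\mathbf Z$ lie in $[0,\alpha)$, and
\[
\pm\bigl(\nu_\gamma(\HH_J\pm\WW)-\nu_\gamma(\HH_J)\bigr)
=\gamma\tr\bigl(\mathbf S^{-1/2}\mathbf Z(1\pm\mathbf Z)^{-1}\mathbf S^{-1/2}\bigr),
\]
where $\alpha\le1$ is assumed for the minus sign. Comparing
$\mathbf Z(1\pm\mathbf Z)^{-1}$ with $\mathbf Z$ gives
\begin{align}
(1+\alpha)^{-1}T_{J,\gamma}(\WW)
&\le\nu_\gamma(\HH_J+\WW)-\nu_\gamma(\HH_J)\le T_{J,\gamma}(\WW),
\label{eq:plus}\\
T_{J,\gamma}(\WW)
&\le\nu_\gamma(\HH_J)-\nu_\gamma(\HH_J-\WW)
\le(1-\alpha)^{-1}T_{J,\gamma}(\WW).
\label{eq:minus}
\end{align}
The last inequality requires $\alpha<1$.

\begin{proposition}\label{prop:collar}
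Let $J,n,y,\Gamma$ be as in Proposition \ref{prop:turan}, and let
$E=J^y\setminus J^{-y}$. Then $\HH_E\preceq\Gamma\HH_J$, and
$T_{J,\gamma}(\HH_E)\le4\Gamma\ell y/n$ for all $\gamma>0$.
\end{proposition}

\begin{proof}
The first claim holds because $E\subset J^y$. For the second, split $E$
into its parts inside and outside $J$. By \eqref{eq:minus} with $\alpha=1$
and \eqref{eq:dim},
\[
T_{J,\gamma}(\HH_{J\setminus J^{-y}})
\le\nu_\gamma(n)-\nu_\gamma(|J^{-y}|)\le2\ell y/n .
\]
By \eqref{eq:plus} with $\alpha=\Gamma-1$ and \eqref{eq:dim},
\[
T_{J,\gamma}(\HH_{J^y\setminus J})
\le\Gamma\bigl(\nu_\gamma(n+2y)-\nu_\gamma(n)\bigr)\le2\Gamma\ell y/n .
\qedhere
\]
\end{proof}

\subsection{Band-limited weights}

Call a summable $w:\ZZ\to\RR$ \emph{$\theta$-band-limited} if
$\sum_tw(t)e^{\ii tx}=0$ whenever $d(x,0)\ge\theta$. We need such weights
below and above $\one_{[0,N]}$, with errors that decay faster than the
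factor $\Gamma$ grows.

\begin{proposition}\label{prop:weights}
There is an absolute constant $A_0\ge8$ with the following property. Let
$A\ge A_0$ and $0<\theta\le\pi$, let $q\ge1$ be an integer, and put
\[
D=\lceil Aq/\theta\rceil,\qquad \varepsilon_k=q\,e^{-q(Ak)^{2/3}}.
\]
For $N\ge4D$ define
\[
J_-=[2D,N-2D],\qquad J_+=[-2D,N+2D],\qquad
\omega_\pm=2\sum_{k\ge1}\varepsilon_k
\one_{J_\pm^{5kD}\setminus J_\pm^{-5kD}} .
\]
Then there are $\theta$-band-limited $w_-,w_+$ such that
\begin{equation}\label{eq:weights}
\one_{J_-}-\omega_-\le w_-\le\one_{[0,N]}\le w_+\le\one_{J_+}+\omega_+ .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a kernel.} Let
\[
\psi(u)=\prod_{k\ge1}\Bigl(\frac{\sin a_ku}{a_ku}\Bigr)^2,
\qquad a_k=\tfrac18k^{-4/3}.
\]
Since $2\sum_ka_k<1$, this is the Fourier transform of an even probability
measure with compact support in $(-1,1)$. In particular
$\psi(u)\ge1-u^2/2$. All factors lie in $[0,1]$, and at least
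$\lfloor(|u|/8e)^{3/4}\rfloor$ of them are at most $e^{-2}$. We can
therefore choose $A_0\ge8$ so that
\[
0\le\psi(u)\le|u|^{-3}e^{-|u|^{2/3}},\qquad |u|\ge A_0 .
\]
For $r\in\ZZ$ put
\[
\varphi(r)=\frac1Z\Bigl(1+\frac rD\Bigr)\psi(\theta r/q)^q,\qquad
Z=\sum_{r\in\ZZ}\psi(\theta r/q)^q .
\]
The terms of $Z$ with $|r|\le1/\theta$ are at least
$(1-\frac1{2q^2})^q\ge\frac12$, so $Z\ge1/(2\theta)$. As $\psi$ is even,
$\sum_r\varphi(r)=1$. As a function of a real variable, $\varphi$ decays
rapidly and has Fourier transform compactly supported in
$(-\theta,\theta)$. By Poisson summation it is $\theta$-band-limited.

If $r\ge kD$ with $k\ge1$, then $u=\theta r/q\ge Ak$ and $1+r/D\le u$.
Hence $|\varphi(\pm r)|\le2\theta u^{-2}e^{-q(Ak)^{2/3}}$, and for either
sign
\begin{equation}\label{eq:tail}
\sum_{r\ge kD}|\varphi(\pm r)|
\le\frac{2q^2}{\theta}\cdot\frac2D\,e^{-q(Ak)^{2/3}}\le\varepsilon_k .
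\end{equation}

\emph{Step 2: a minorant of a step.} Let $b(t)=\sum_{r\le t-D}\varphi(r)$.
We claim that
\begin{equation}\label{eq:step}
\one_{\{t\ge2D\}}-\sum_{k\ge1}\varepsilon_k\one_{\{|t|<(k+2)D\}}
\le b(t)\le\one_{\{t\ge0\}} .
\end{equation}
We have $\varphi(r)\le0$ for $r\le-D$ and $\varphi(r)\ge0$ for $r\ge-D$. So
$b(t)\le0$ for $t\le0$, and $b$ is non-decreasing with limit $1$ for
$t\ge0$. This proves the upper bound.

If $t\le0$ or $t\ge2D$, put $k=\lfloor|t-D|/D\rfloor\ge1$. Then
$|t|<(k+2)D$, and \eqref{eq:tail} gives
$|b(t)-\one_{\{t\ge2D\}}|\le\varepsilon_k$. If $0<t<2D$, then
$b(t)\ge b(0)\ge-\varepsilon_1$. This proves the lower bound.

\emph{Step 3: the interval.} As in Selberg's construction, put
\[
w_-(t)=b(t)+b(N-t)-1,\qquad w_+(t)=1-b(-1-t)-b(t-N-1).
\]
By \eqref{eq:step} these are summable and $w_-\le\one_{[0,N]}\le w_+$.
Their first differences are combinations of translates and reflections of
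$\varphi$. Since $1-e^{\ii x}\neq0$ when $d(x,0)\ge\theta$, both are
$\theta$-band-limited.

Every integer at distance less than $(k+2)D$ from $0$ or $N$ lies in
$J_-^y\setminus J_-^{-y}$ as soon as $y\ge(k+4)D$, in particular for
$y=5kD$. The same is true of $J_+$ and the points $-1$ and $N+1$. The lower
bound in \eqref{eq:step} now gives the outer inequalities in
\eqref{eq:weights}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:window}}

\emph{Choice of parameters.} Fix an absolute constant $A\ge A_0$ so large
that the numbers $\xi_k=(Ak)^{2/3}-215(Ak)^{1/2}$ satisfy
\begin{equation}\label{eq:A}
\xi_k\ge1\quad(k\ge1),\qquad 7\sum_{k\ge1}ke^{-\xi_k}\le\frac1{80}.
\end{equation}
Put $C_1=32A$, and let $q=\lceil\ell^2/R\rceil$ and
$D=\lceil Aq/\theta\rceil$. Since $R\ge C_1\ell$,
\begin{equation}\label{eq:D}
\frac DN\le\frac{2Aq}{R}\le2A\Bigl(\frac1R+\frac{\ell^2}{R^2}\Bigr)\le\frac18 .
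\end{equation}
So Proposition \ref{prop:weights} applies. The lengths $n_\pm=|J_\pm|$
satisfy $n_+-n_-=8D$ and $n_\pm\ge N/2\ge R/(2\pi)\ge2\ell$. Moreover
$5D\ge5A\ell^2/(\pi^2N)\ge\ell^2/n_\pm$. We may therefore use Proposition
\ref{prop:collar} for $J_\pm$ with $y=5kD$. By \eqref{eq:D} and
$\ell^2/R\le q$,
\[
\Gamma(5kD,n_\pm)\le7\exp\Bigl(48\sqrt{20Akq\,\ell^2/R}\Bigr)
\le\Gamma_k:=7e^{215q\sqrt{Ak}} .
\]
As $qe^{-q\xi}\le e^{-\xi}$ for $q,\xi\ge1$, condition \eqref{eq:A} gives
\begin{equation}\label{eq:sum}
\sum_{k\ge1}k\,\varepsilon_k\Gamma_k\le\frac1{80}.
\end{equation}

\emph{One cluster.} Fix a cluster. For its nodes put
\[
\WW_\pm=\HH[\omega_\pm],\qquad \BB_\pm=\HH_{J_\pm}\pm\WW_\pm .
\]
Proposition \ref{prop:collar} and \eqref{eq:sum} give, for all $\gamma>0$,
\begin{equation}\label{eq:W}
0\preceq\WW_\pm\preceq\tfrac12\HH_{J_\pm},\qquad
T_{J_\pm,\gamma}(\WW_\pm)
\le\frac{40\ell D}{n_\pm}\sum_kk\,\varepsilon_k\Gamma_k\le\frac{\ell D}{N}.
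\end{equation}
In particular
\begin{equation}\label{eq:B}
0\prec\tfrac12\HH_{J_-}\preceq\BB_-\preceq\HH_{[0,N]}\preceq\BB_+
\preceq2\HH_{J_+}.
\end{equation}
Put $\eta=19\ell D/N$. We claim that
\begin{equation}\label{eq:ratio}
\sqrt{\lambda_i(\BB_+)/\lambda_i(\BB_-)}\le e^{5\eta}\qquad\text{for every }i.
\end{equation}
By \eqref{eq:plus}, \eqref{eq:minus}, \eqref{eq:dim} and \eqref{eq:W},
\begin{align*}
\nu_\gamma(\BB_+)-\nu_\gamma(\BB_-)
&\le T_{J_+,\gamma}(\WW_+)+\bigl(\nu_\gamma(n_+)-\nu_\gamma(n_-)\bigr)
+2T_{J_-,\gamma}(\WW_-)\\
&\le(1+16+2)\,\ell D/N=\eta .
\end{align*}
If $\eta\le\frac12$, Proposition \ref{prop:each} gives \eqref{eq:ratio}. If
$\eta>\frac12$, pass from $J_-$ to $J_+$ by adding $8D$ rows one at a time.
By Theorem \ref{thm:growth}, each row multiplies a singular value by at
most $e^{3\ell/n_-}\le e^{6\ell/N}$. By \eqref{eq:B}, the left side of
\eqref{eq:ratio} is then at most $2e^{48\ell D/N}\le2e^{3\eta}\le e^{5\eta}$.

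\emph{All clusters.} Use the superscript $(j)$ for matrices built from
$\cl^{(j)}$, and the superscript $\xv$ for those built from all nodes. The
$(x,x')$ entry of $\HH^{\xv}[w_\pm]$ is $\sum_tw_\pm(t)e^{\ii t(x'-x)}$. It
vanishes when $x$ and $x'$ lie in different clusters. Thus
$\HH^{\xv}[w_\pm]=\bigoplus_j\HH^{(j)}[w_\pm]$, and \eqref{eq:weights} gives
\begin{equation}\label{eq:sandwich}
\bigoplus_j\BB_-^{(j)}\preceq\HH^{\xv}[w_-]
\preceq\VV_N(\xv)^*\VV_N(\xv)
\preceq\HH^{\xv}[w_+]\preceq\bigoplus_j\BB_+^{(j)} .
\end{equation}
Together with \eqref{eq:B} and \eqref{eq:D}, this proves Theorem
\ref{thm:window} with $D_0=2D$ and $C_4=4A$.

By \eqref{eq:B}, the matrix $\bigoplus_j\HH^{(j)}_{[0,N]}$ also lies
between the two outer matrices in \eqref{eq:sandwich}. So both $\sigma_i^2$
and $\tilde\sigma_i^2$ lie between the $i$-th eigenvalues of these outer
matrices. By \eqref{eq:ratio}, their eigenvalues can be paired with ratios
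at most $e^{10\eta}$, and this remains true after both lists are sorted.
Hence
\[
\Bigl|\log\frac{\sigma_i}{\tilde\sigma_i}\Bigr|\le5\eta
=\frac{95\,\ell D}{N}\le190A\Bigl(\frac\ell R+\frac{\ell^3}{R^2}\Bigr).
\]
This is Theorem \ref{thm:main} with $C_2=190A$. \qed

\subsection{Proof of Propositions \ref{prop:example} and \ref{prop:angle}}

We first recall the small-spacing asymptotics of one cluster. Let
$n\ge\ell$ and $m=\ell-1$. Write a sum with frequencies in $\cl_\Delta$ as
\begin{equation}\label{eq:basis}
\sum_{k=0}^mc_ke^{\ii k\Delta t}
=\sum_{k=0}^mb_k\Bigl(\frac{e^{\ii\Delta t}-1}{\ii\Delta}\Bigr)^k .
\end{equation}
As $\Delta\to0$, the right side tends to $\sum_kb_kt^k$ on $[0,n-1]$, and
$\Delta^{2m}\|c\|^2\to\binom{2m}m|b_m|^2$. Both limits are uniform over
$\|b\|=1$, and the norm of $\sum_kb_kt^k$ on $[0,n-1]$ is bounded below on
this sphere. It follows that
\[
\frac{\Delta^{2m}}{\sigma_{\min}^2(\VV_{n-1}(\cl_\Delta))}
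\longrightarrow\binom{2m}{m}\Big/\min_p\sum_{t=0}^{n-1}|p(t)|^2,
\]
where $p$ ranges over monic polynomials of degree $m$. The minimizer is the
monic discrete Chebyshev polynomial, and the minimum equals
$(2m+1)^{-1}\binom{2m}m^{-2}\prod_{|k|\le m}(n+k)$; see
\cite[Section 2.8]{Sz}. Thus
\begin{equation}\label{eq:one}
\sigma_{\min}^2(\VV_{n-1}(\cl_\Delta))
\sim\frac{\Delta^{2m}}{(2m+1)\binom{2m}m^{3}}\prod_{|k|<\ell}(n+k),
\qquad\Delta\to0 .
\end{equation}

Now consider $\xv_\Delta$, and write $t=r+Mu$ with $0\le r<M$. Then
\[
\sum_{j,k}c_{jk}e^{\ii t(2\pi j/M+k\Delta)}
=\sqrt M\sum_kc'_{rk}e^{\ii ukM\Delta},\qquad
c'_{rk}=\frac{e^{\ii rk\Delta}}{\sqrt M}\sum_jc_{jk}e^{2\pi\ii jr/M}.
\]
The map $c\mapsto c'$ is unitary. So $\VV_N(\xv_\Delta)$ has the singular
values of $\bigoplus_r\sqrt M\,\VV_{n_r-1}(\cl_{M\Delta})$, where $n_r$
counts the $t\in[0,N]$ congruent to $r$ modulo $M$. The smallest $n_r$ is
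$L$, and every cluster is a rotation of $\cl_\Delta$. Therefore
\[
\sigma_{\min}=\sqrt M\,\sigma_{\min}(\VV_{L-1}(\cl_{M\Delta})),\qquad
\tilde\sigma_{\min}=\sigma_{\min}(\VV_N(\cl_\Delta)).
\]
Substituting \eqref{eq:one} proves Proposition \ref{prop:example}.

For Proposition \ref{prop:angle}, let $p$ be the Chebyshev polynomial of
degree $\ell-1$, rescaled from $[-1,1]$ to the real segment $[0,N-1]$. By
\eqref{eq:basis}, the vectors $(p(t))_{t=0}^N$ and
$(-(-1)^tp(t))_{t=0}^N$ are limits of vectors in the two column spaces.
Their difference is supported on the even $t$, where $|p(t)|\le1$, so its
norm is at most $\sqrt{2(N+1)}\le2\sqrt N$. Each of them has norm at least
\[
p(N)\ge\frac12\Bigl(\frac{\sqrt N+1}{\sqrt N-1}\Bigr)^{\ell-1}
\ge\frac12e^{2(\ell-1)/\sqrt N}.
\]
The quotient of these two estimates bounds the sine of the angle. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

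Let $N$ be the least even integer with $N\ge R/3$. Then $2\ell\le N\le R$
and $\theta:=R/N\le3<\pi$. Take $\xv_\Delta$ with $M=2$, so that
$L=N/2\ge\ell$. The right side of \eqref{eq:example} equals
\[
\Bigl(\frac N{N+1}\Bigr)^{2\ell-1}
\prod_{k=1}^{\ell-1}\frac{1-4k^2/N^2}{1-k^2/(N+1)^2}
\le\exp\Bigl(-\frac{2\ell-1}{N+1}-\sum_{k=1}^{\ell-1}\frac{3k^2}{N^2}\Bigr),
\]
where we used $(1-4x)/(1-x)\le e^{-3x}$ for $0\le x<1$. Hence
\[
\lim_{\Delta\to0}\log\frac{\tilde\sigma_{\min}}{\sigma_{\min}}
\ge\frac{2\ell-1}{2(N+1)}+\frac{(\ell-1)\ell(2\ell-1)}{4N^2}
>\frac16\Bigl(\frac\ell N+\frac{\ell^3}{N^2}\Bigr).
\]
For the last step, the first term is at least $\ell/(3N)$, which suffices
when $\ell=1$. For $\ell\ge2$ the second term is at least
$3\ell^3/(16N^2)$. Since $N\le R$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:prolate}}

We use the limiting argument of \cite{BG}. For large $N$, the set $\xv/N$
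is a $(\theta/N,\ell)$-configuration. Theorem \ref{thm:main} applies to
$\VV_{2N}(\xv/N)$ with $R=2\theta$. After conjugation by a diagonal unitary
matrix, $(2N)^{-1}\VV_{2N}(\xv/N)^*\VV_{2N}(\xv/N)$ is a Riemann sum for
$\GG(\xv)$, and likewise for each cluster. So
$\sigma_i^2/(2N)\to\lambda_i>0$ and
$\tilde\sigma_i^2/(2N)\to\tilde\lambda_i>0$. In the limit,
\[
|\log(\lambda_i/\tilde\lambda_i)|
\le2C_2\Bigl(\frac{\ell}{2\theta}+\frac{\ell^3}{4\theta^2}\Bigr),
\]
which implies the claim. \qed

\section{Single-exponential bounds for the entire spectrum}\label{sec:entire}

Theorem \ref{thm:main} turns any estimate for one cluster into an estimate
for many. We illustrate this with \cite[Theorem 2.1]{BG}. That theorem,
with the constant supplied by its proof, gives absolute $c_0,C_0>0$ with
the following property. If $\cl$ has $m$ nodes with pairwise distances in
$[\Delta,\tau\Delta]$, where $m-1\le\tau\le\pi/\Delta$, then
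\begin{equation}\label{eq:BG}
\sigma_{\min}(\VV_N(\cl))\ge c_0\sqrt N\Bigl(\frac{N\Delta}{32\pi e}\Bigr)^{m-1}
\qquad\text{for }\ C_0m^9\le N\le\frac{2\pi}{\tau\Delta}.
\end{equation}
The next statement is a version of \cite[Theorem 7.2]{BG} in which no
hypothesis involves $s$.

\begin{theorem}
Let $\xv$ be a $(\theta,\ell)$-configuration with $\ell\ge2$, whose
distances inside clusters lie in $[\Delta,\tau\Delta]$, where
$\ell-1\le\tau\le\pi/\Delta$. Suppose that
$C_0\ell^9\le N\le2\pi/(\tau\Delta)$ and $N\theta\ge C_5\ell$. For
$1\le m\le\ell$ put $s_m=\sum_j\min(m,|\cl^{(j)}|)$. Then
\[
\sigma_{s_m}\ge\frac{c_0}{2}\sqrt N\Bigl(\frac{N\Delta}{64\pi e}\Bigr)^{m-1}.
\]
If also $N\theta\ge C_3\ell^{3/2}$, then $64\pi e$ may be replaced by
$32\pi e$.
\end{theorem}

\begin{proof}
Choose $C_5\ge C_1$ with $C_2(C_5^{-1}+C_5^{-2})\le\log2$. Keep
$\min(m,|\cl^{(j)}|)$ nodes of each cluster. They form a
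$(\theta,m)$-configuration $\xv'$ with $s_m$ nodes, and
$\sigma_{s_m}\ge\sigma_{\min}(\VV_N(\xv'))$ by interlacing. Since
$N\Delta\le2\pi$, every cluster of $\xv'$ obeys the bound \eqref{eq:BG}
with exponent $m-1$. The right side of \eqref{eq:main} for $\xv'$ is at
most $m\log2$, so passing from the clusters to $\xv'$ loses a factor of at
most $2^m$. If $N\theta\ge C_3\ell^{3/2}$, Corollary \ref{cor:threshold}
reduces this loss to $2$.
\end{proof}

\end{document}
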